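# Quantum channels that boost exact and probabilistic one-way distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel that cannot carry a single private bit without error might still help two parties extract perfect ebits or secret bits from a state that they share. Singh and Wilde asked whether this happens. We determine exactly which finite-dimensional point-to-point channels help, in terms of the noncommutative graph of the channel. If the graph contains a rank-one POVM, then no number of channel uses changes the exact or probabilistic one-way distillable entanglement or key of any state. Otherwise there is a state from which one channel use yields, deterministically and without error, more ebits than the vanishing-error one-way distillable key of that state. A strictly weaker condition on the graph characterizes the channels that never raise the zero-error quantum or private capacity of another channel. These are also precisely the channels with which the zero-error quantum capacity is always additive. For every $k\ge2$, we give a $k$-extendible channel, one use of which yields any prescribed number of perfect ebits from a suitable state that has no probabilistic one-way key on any number of copies. A Haar-random channel almost surely has this property if its environment is smaller than its input, and otherwise it almost surely never helps in these error-free tasks.

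## I. Introduction

Perfect ebits and perfect secret bits are difficult to obtain from noisy resources when classical messages travel in only one direction. The receiver cannot report a failure, so the sender alone must know when a protocol has succeeded. Limits on such protocols were derived from unextendibility by Wang, Wang, and Wilde [2] for states and by Singh and Wilde [1] for channels, building on the framework of [3].

These limits do not settle the value of a channel, because a resource that is useless alone may be useful in combination. Ref. [1] defines the exact and probabilistic one-way distillable entanglement and key of a state–channel pair, and it ends with two questions. Can the erasure channel boost exact or probabilistic distillation from a state? More generally, can a channel without zero-error private capacity boost the probabilistic distillable key of a state?

Similar effects are known when the error is only required to vanish. Smith and Yard discovered superactivation of the quantum capacity [4], and [6] gives recent examples for the quantum and private capacities. Winter and Yang called the largest increase that a channel can cause its potential capacity [5].

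At zero error, superactivation was found by Duan [7] and by Cubitt, Chen, and Harrow [8], and it was strengthened by Cubitt and Smith [9]. These works construct particular pairs of channels. Shirokov and Shulman [10] gave sufficient conditions that exclude superactivation, for example that the noncommutative graph contain a maximal commutative $*$-subalgebra. Small input dimensions are studied in [11]. To our knowledge, no necessary and sufficient condition was known for a given channel to be useful with some partner.

In this paper we find such conditions for all finite-dimensional point-to-point channels. They involve only the noncommutative graph $\mathcal G(\mathcal N)$, which is the space of input observables whose expectations can be read from the environment of the channel.

First, we show that $\mathcal N$ boosts some state if and only if $\mathcal G(\mathcal N)$ contains no rank-one POVM (Theorem 1). The criterion is the same for ebits and for key, for exact and for probabilistic protocols, and for single copies and asymptotic rates. When it is met, the error-free yield with the channel exceeds even the vanishing-error one-way key rate without it.

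Next, we show that $\mathcal N$ raises the zero-error quantum or private capacity of some channel if and only if some nonzero compression of $\mathcal G(\mathcal N)$ contains no rank-one projection (Theorem 2). In that case there is a channel $\mathcal M$ such that the one-shot zero-error quantum capacity of $\mathcal N\otimes\mathcal M$ exceeds the ordinary private capacity of $\mathcal M$.

We then answer both questions of [1]. An erasure channel with positive erasure probability never boosts. On the other hand, for every $k\geq 2$ a $k$-extendible channel boosts suitable states from zero to an arbitrarily large value, although its unextendible entanglement and its private capacity vanish (Theorem 3). We also obtain a zero–one law for random channels (Theorem 4). Table I summarizes the classification.

| Condition on $\mathcal G(\mathcal N)$ | Boosts some state | Raises the zero-error capacity of some channel | Reference |
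|---|---|---|---|
| Contains a rank-one POVM | No | No | Theorems 1, 2 |
| Triangular, with no rank-one POVM | Yes | No | Theorems 1, 2 |
| Not triangular | Yes | Yes | Theorems 1, 2 |
| Stably transitive annihilator | From zero, without bound | From zero, without bound | Proposition 6 |

*Table I. The effect of a channel $\mathcal N$ on error-free quantum and private tasks. The conditions are given in Definitions 1 and 2.*

The remaining sections are arranged in this way:

- Section II: Notation, the distillation tasks, and the known results that we use.
- Section III: Two classes of channels that never help.
- Section IV: A partner for the remaining channels, and a bound on its private information.
- Section V: The classification theorems.
- Section VI: Applications to standard, extendible, and random channels.

## II. Preliminaries

### A. Channels and noncommutative graphs

All systems are finite dimensional, and logarithms are to base two. We write $\mathcal L(A)$ for the operators on $A$, $\pi$ for a maximally mixed state, and $\Phi^d$ for the maximally entangled state of Schmidt rank $d$. The letters $H$ and $I$ denote von Neumann entropy and mutual information, and $h_2$ is the binary entropy.

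Let $\mathcal N_{A\to B}$ have Kraus operators $N_j$ and isometric extension $V:A\to BE$. Its *noncommutative graph* [12] is

$$\mathcal G(\mathcal N):=\operatorname{span}\{N_i^\dagger N_j\}=\{V^\dagger(I_B\otimes Y)V:\ Y\in\mathcal L(E)\}.$$

The graph contains the identity, is closed under adjoints, and satisfies $\mathcal G(\mathcal N\otimes\mathcal M)=\mathcal G(\mathcal N)\otimes\mathcal G(\mathcal M)$. We use three standard facts.

- A subspace with projection $\Pi$ is perfectly correctable if and only if $\Pi\mathcal G(\mathcal N)\Pi=\mathbb C\Pi$ [13].
- Inputs $\tau_0,\tau_1$ have orthogonal outputs if and only if $\tau_0\mathcal G(\mathcal N)\tau_1=0$.
- They leave the environment in the same state if and only if $\operatorname{Tr}[\tau_0Y]=\operatorname{Tr}[\tau_1Y]$ for all $Y\in\mathcal G(\mathcal N)$.

The *annihilator* of an operator space $\mathcal G$ is $\mathcal G^\perp:=\{X:\operatorname{Tr}[XY]=0\ \ \forall Y\in\mathcal G\}$.

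### B. Exact and probabilistic one-way distillation

A *private state* with $\log d$ key bits has the form $U(\Phi^d\otimes\sigma)U^\dagger$. Here $\sigma$ is a state of two shield systems, and $U$ is a unitary on the shields controlled by the key. These are exactly the states whose measured keys are uniform, equal, and independent of a purifying system [14].

Suppose that Alice and Bob share $\rho_{A_0B_0}$ and can use $\mathcal N_{A\to B}$. In a one-way protocol, Alice applies an instrument, announces its outcome $x$, and sends one of its outputs through $\mathcal N$. Bob then applies a channel that depends on $x$. Some values of $x$ are declared successful, with total probability $p$. Conditioned on success, the output must equal $\Phi^d$, or a private state with $\log d$ key bits.

The suprema of $p\log d$ for the two targets are denoted by $E^p(\rho,\mathcal N)$ and $K^p(\rho,\mathcal N)$. Requiring $p=1$ gives $E^e(\rho,\mathcal N)$ and $K^e(\rho,\mathcal N)$. These are the four state–channel quantities of [1] for a point-to-point channel. We omit the second argument when there is no channel. Each of the four lies between $E^e$ and $K^p$.

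It is equivalent to require that each successful outcome separately produce a target state. Indeed, a state supported inside the support of a private state is private. Conversely, a mixture of private states is private once its label is stored in the shields.

With no shared state, $E^e$ and $K^e$ become the one-shot zero-error quantum and private capacities, $Q_0^{(1)}(\mathcal N)$ and $P_0^{(1)}(\mathcal N)$. Alice can then prepare the state of one successful outcome directly, so the classical message is unnecessary. The zero-error capacities are $Q_0(\mathcal N):=\sup_n\frac1nQ_0^{(1)}(\mathcal N^{\otimes n})$ and $P_0(\mathcal N):=\sup_n\frac1nP_0^{(1)}(\mathcal N^{\otimes n})$.

### C. Vanishing error and entropic tools

For a channel $\mathcal M$ with output $B'$ and environment $E'$, the ordinary private capacity is [15]

$$P(\mathcal M)=\sup_n\frac1n\sup\big[I(U;B'^n)-I(U;E'^n)\big].\tag{1}$$

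The inner supremum is over input ensembles for $\mathcal M^{\otimes n}$ with label $U$.

For a state $\rho_{A_0B_0}$ purified by $E_0$, the vanishing-error one-way distillable key is [16]

$$K^\to(\rho)=\sup_n\frac1n\sup\big[I(U;B_0^n|X)-I(U;E_0^n|X)\big].\tag{2}$$

Here the inner supremum is over POVMs on $A_0^n$ with outcomes $(U,X)$. Repeating an error-free protocol many times shows that

$$P_0(\mathcal M)\le P(\mathcal M),\qquad K^p(\rho^{\otimes n})\le nK^\to(\rho).\tag{3}$$

We use weak monotonicity, $H(D|F)+H(D|F')\ge0$ for distinct systems $D,F,F'$. We also use the continuity of $H(C|F)$ in trace norm, which is uniform in the dimension of $F$ [17].

Finally, Brandão, Christandl, and Yard [18] proved that, for every state $\sigma_{CFT}$, the marginal $\sigma_{CF}$ is within a universal constant times $\sqrt{I(C;F|T)}$ of a separable state in the one-way LOCC norm. To pass to the trace norm, expand a Hermitian operator as $\Delta=\sum_jO_j\otimes\Delta_j$, where $\{O_j\}$ is an orthonormal Hermitian basis of $\mathcal L(C)$. Each $\|\Delta_j\|_1$ is the bias of a product measurement on $\Delta$, so $\|\Delta\|_1$ is at most $|C|^{5/2}$ times the one-way LOCC norm. Thus

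$$\min_{\sigma'\ \mathrm{separable}}\|\sigma_{CF}-\sigma'_{CF}\|_1\le\kappa\sqrt{I(C;F|T)_\sigma},\tag{4}$$

where $\kappa$ depends only on $|C|$.

## III. Channels that never help

**Definition 1.** A graph $\mathcal G\subseteq\mathcal L(A)$ *contains a rank-one POVM* if there are finitely many vectors $a_y$ with $|a_y\rangle\langle a_y|\in\mathcal G$ and $\sum_y|a_y\rangle\langle a_y|=I_A$. It is *triangular* if $\Pi\mathcal G\Pi$ contains a rank-one projection for every nonzero projection $\Pi$ on $A$.

The first condition implies the second, because $\Pi a_y\neq0$ for some $y$. The next lemma explains the name and gives a finite certificate for triangularity.

**Lemma 1.** *A graph $\mathcal G$ is triangular if and only if there are an orthonormal basis $a_1,\dots,a_{|A|}$ and operators $Y_j\in\mathcal G$ with $\Pi_jY_j\Pi_j=|a_j\rangle\langle a_j|$, where $\Pi_j:=\sum_{i\ge j}|a_i\rangle\langle a_i|$.*

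**Proof.** If $\mathcal G$ is triangular, choose $a_1,a_2,\dots$ successively from the definition. Conversely, given $\Pi\ne0$, let $j$ be the largest index with $\Pi\le\Pi_j$. Then $\Pi a_j\ne0$, and $\Pi Y_j\Pi=\Pi|a_j\rangle\langle a_j|\Pi$. ∎

A rank-one element of the graph need not correspond to a physical measurement outcome of the environment. It can nevertheless be used like one, because the conditions for exact distillation are linear.

**Lemma 2.** *Let $\omega_{KSAB_0}$ be a state, where Alice holds $KSA$, Bob holds $B_0$, and $|K|=d$. Let $\Pi$ be a projection with $\Pi\omega_A=\omega_A$, and let $|a\rangle\langle a|\in\Pi\mathcal G(\mathcal N)\Pi$. Suppose that Bob can locally convert $\mathcal N_{A\to B}(\omega)$ into $\Phi^d$, or into a private state, with $K$ as Alice's share of $\Phi^d$ or of the key. Then he can do the same with the normalization of $\langle a|\omega|a\rangle$, whenever this operator is nonzero.*

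**Proof.** Consider any pure state $\psi$ of $K$, $S$, Bob's systems, and an environment. Define the operators

$$\psi_{kl}:=\langle k|_K\operatorname{Tr}_{\mathrm{Bob}}[\psi]\,|l\rangle_K,$$

which act on $S$ and the environment. By the uniqueness of purifications, Bob can produce $\Phi^d$ if and only if

$$\psi_{kl}=\delta_{kl}\psi_{11}.\tag{5}$$

He can produce a private state with Alice's shield $S$ if and only if

$$\psi_{kl}=0\quad(k\ne l),\qquad\operatorname{Tr}_S\psi_{kk}=\operatorname{Tr}_S\psi_{11}.\tag{6}$$

The first condition in (6) says that Bob can identify the key, and the second says that the key is uniform and secret. Both are therefore necessary. When they hold, Bob identifies the key coherently and keeps everything else as his shield, which gives a private state.

Now purify $\omega$ by a vector $\chi$, and take $|\psi\rangle=V|\chi\rangle$. Choose $Y\in\mathcal L(E)$ with $\Pi V^\dagger(I\otimes Y)V\Pi=|a\rangle\langle a|$. The linear map $\operatorname{Tr}_E[Y\,\cdot\,]$ preserves (5) and (6). It sends the operators $\psi_{kl}$ to the corresponding operators of the vector $\langle a|\chi\rangle$, and this vector purifies $\langle a|\omega|a\rangle$. ∎

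**Proposition 1.** *If $\mathcal G(\mathcal N)$ contains a rank-one POVM, then $F(\rho,\mathcal N^{\otimes n})=F(\rho)$ for every state $\rho$, every $n$, and every $F\in\{E^e,E^p,K^e,K^p\}$.*

**Proof.** The graph of $\mathcal N^{\otimes n}$ contains the product POVM, so it suffices to take $n=1$. Given a protocol, let Alice measure the channel input with the POVM and announce the outcome $y$, instead of transmitting it. Lemma 2 with $\Pi=I$ shows that Bob can complete the task for every pair $(x,y)$ of positive probability with $x$ successful. The success probability is unchanged. The reverse inequality holds because the channel can be ignored. ∎

**Proposition 2.** *If $\mathcal G(\mathcal N)$ is triangular, then $F(\mathcal N\otimes\mathcal M)=F(\mathcal M)$ for every channel $\mathcal M$ and every $F\in\{Q_0^{(1)},P_0^{(1)},Q_0,P_0\}$.*

**Proof.** Take a one-shot code for $\mathcal N\otimes\mathcal M$, and let $\omega$ be the state after $\mathcal M$ alone has acted. Let $\Pi$ project onto the support of $\omega_A$, and choose a rank-one projection $|a\rangle\langle a|\in\Pi\mathcal G(\mathcal N)\Pi$. Then $\langle a|\omega|a\rangle\ne0$. Alice can create this state, up to normalization, with one use of $\mathcal M$, by preparing the projected input directly. Lemma 2 gives the one-shot statements. Removing the factors of $\mathcal N$ from $\mathcal N^{\otimes n}\otimes\mathcal M^{\otimes n}$ one at a time gives the regularized statements. ∎

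## IV. A partner for the remaining channels

We now construct a channel whose noise can be undone with the help of a prescribed channel $\mathcal N$. Its input has a data part and a control part, as in [7] and [19]. The noise is a weak measurement built from observables that the environment of $\mathcal N$ cannot detect.

### A. Construction

Fix a projection $\Pi$ on $A$ such that $\Pi\mathcal G(\mathcal N)\Pi$ is not the full operator algebra on the range of $\Pi$. Let $C$ be a copy of this range, and let $|\Phi\rangle_{AC}$ be maximally entangled between the two. Define

$$\mathcal T:=\{X\in\mathcal L(C):\ \langle\Phi|Y\otimes X|\Phi\rangle=0\ \ \forall Y\in\mathcal G(\mathcal N)\}.\tag{7}$$

This is the transpose of the annihilator of $\Pi\mathcal G(\mathcal N)\Pi$, taken within the operators on the range of $\Pi$. It is nonzero and closed under adjoints, so it has a Hermitian basis $X_1,\dots,X_s$ with $\|X_\alpha\|_\infty\le1$.

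For a unit vector $c\in C$, put

$$\varphi(c):=1-\frac1s\sum_{\alpha=1}^sh_2\!\left(\frac{1+\langle c|X_\alpha|c\rangle}2\right).$$

The function $\varphi$ is continuous and nonnegative. Since the double annihilator of a space is the space itself,

$$\varphi(c)=0\iff\langle c|\mathcal T|c\rangle=0\iff|\bar c\rangle\langle\bar c|\in\Pi\mathcal G(\mathcal N)\Pi.\tag{8}$$

Let $D$ consist of $q$ qubits, let $d=2^q$, and let $\varepsilon=1/m$ for an integer $m\ge2$. The *partner channel* $\mathcal M_{d,\varepsilon}$ acts on $DC$ in one of two ways and reports which one it chose.

1. With probability $1-\varepsilon$, it outputs $D$ and discards $C$.
2. With probability $\varepsilon$, it chooses $\alpha$ uniformly, and it chooses $W$ uniformly among the $d^2$ Hermitian Pauli strings on $D$, including the identity. It performs the measurement with Kraus operators
$$\sqrt{(I+zW\otimes X_\alpha)/2},\qquad z=\pm1,$$
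and outputs $W,\alpha,z$ together with the systems $DC$.

The environment learns the classical outputs, and in the first case it receives $C$. Distinct classical outputs are orthogonal, so

$$\mathcal G(\mathcal M_{d,\varepsilon})=I_D\otimes\mathcal L(C)+\mathcal L(D)\otimes\mathcal T.\tag{9}$$

The *partner state* is $\rho_{d,\varepsilon}:=\mathcal M_{d,\varepsilon}(\Phi^d_{KD}\otimes\Phi_{AC})$, where Alice holds $KA$ and Bob holds the output.

**Proposition 3.** *For all $d$ and $\varepsilon$ as above,*

$$Q_0^{(1)}(\mathcal N\otimes\mathcal M_{d,\varepsilon})\ge\log d,\qquad E^e(\rho_{d,\varepsilon},\mathcal N)\ge\log d.$$

**Proof.** Consider the code $D\otimes|\Phi\rangle_{AC}$, and let $Y\in\mathcal G(\mathcal N)$. For $O\in\mathcal L(C)$, the operator $Y\otimes I_D\otimes O$ compresses to a scalar on the code. For $X\in\mathcal T$, the operator $Y\otimes W\otimes X$ compresses to zero, by (7). Hence (9) implies that the code is correctable.

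Given the partner state, Alice sends $A$ through $\mathcal N$. Bob applies the decoder of this code and obtains $\Phi^d$. ∎

### B. Private information of the partner

The main step is to show that the partner alone falls short of $\log d$, even for inputs entangled across arbitrarily many uses.

**Proposition 4.** *Let $G$ be a Hermitian operator on $C$ with $\langle c|G|c\rangle\le\varphi(c)$ for every unit vector $c$, and let $\xi>0$. Then there are $d$, $\varepsilon$, and $\mu>0$ such that, for every $n$ and every input ensemble for $\mathcal M_{d,\varepsilon}^{\otimes n}$ with average state $\tau$,*

$$I(U;B'^n)-I(U;E'^n)\le n\log d-\mu\sum_{i=1}^n\big(\operatorname{Tr}[G\tau_{C_i}]-\xi\big).\tag{10}$$

The proof compares the entropy that the measurements add to the average state with the entropy that they add to each codeword. We begin with some notation.

Let $J\subseteq\{1,\dots,n\}$ be the set of uses in which a measurement occurs. Each index belongs to $J$ independently with probability $\varepsilon$. Write $\lambda=(J,(W_i,\alpha_i)_{i\in J})$ for the settings. Given $\lambda$, Bob's state is the image of the marginal on $D^nC_J$ under

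$$\mathcal K_\lambda(\sigma):=\sum_z|z\rangle\langle z|\otimes\sqrt{\Lambda_z}\,\sigma\sqrt{\Lambda_z},\qquad\Lambda_z:=\bigotimes_{i\in J}\frac{I+z_iW_i\otimes X_{\alpha_i}}2 .$$

The operators $\sqrt{\Lambda_z}\sigma\sqrt{\Lambda_z}$ and $\sqrt\sigma\Lambda_z\sqrt\sigma$ have the same spectrum. Therefore, if $R$ purifies $\sigma$ and $Z_J$ denotes the outcomes,

$$h_\lambda(\sigma):=H(\mathcal K_\lambda(\sigma))-H(\sigma)=H(Z_J|R).\tag{11}$$

The first lemma says that each measurement adds almost a full bit when the data registers have low entropy.

**Lemma 3.** *Fix $J$, the indices $\alpha_i$, and $\theta\in(0,1]$. Every state $\sigma$ on $D^nC_J$ satisfies*

$$\mathbb E_W\,h_\lambda(\sigma)\ge|J|\big(1-\log(1+d^{-\theta})\big)-\theta H(D^n)_\sigma .$$

**Proof.** See Appendix A. ∎

For a state $\sigma$ on $C_J$ with purifying system $R$, and for $i\in J$, define

$$\iota_i(\sigma):=1-\frac1s\sum_\alpha H(Z^\alpha|R).$$

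Here $Z^\alpha$ is the outcome of the POVM $\{(I\pm X_\alpha)/2\}$ on $C_i$. The second lemma says that entanglement among the control registers cannot hide these outcomes from $R$ when $J$ is sparse.

**Lemma 4.** *Let $G$ be as in Proposition 4. There is a function $\beta$, depending only on $G$ and the $X_\alpha$, with $\beta(\varepsilon)\to0$ as $\varepsilon\to0$, such that for every $n$, every state $\tau$ on $C^n$, and every $i$,*

$$\mathbb E\big[\iota_i(\tau_{C_J})\,\big|\,i\in J\big]\ge\operatorname{Tr}[G\tau_{C_i}]-\beta(\varepsilon).$$

**Proof.** See Appendix B. ∎

**Proof of Proposition 4.** Let $f$ denote the left side of (10). Entropies involving $D$ and $C$ refer to the input ensemble. Let $B_\lambda$ be Bob's system for the settings $\lambda$. Bob and the environment both know the settings, which are independent of $U$. Hence

$$f\le\mathbb E\,I(U;B_\lambda)-\mathbb E\,I(U;C_{J^c}).\tag{12}$$

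*Step 1: a bound for codewords of high entropy.* By data processing,

$$I(U;B_\lambda)\le I(U;D^nC_J)\le I(U;D^n)+2|J|\log|C|.$$

It follows that

$$f\le n\log d-H(D^n|U)+2\varepsilon n\log|C|.\tag{13}$$

*Step 2: the entropy of the average output.* Conjugating the input of $\mathcal K_\lambda$ by a Pauli string on $D^n$ changes the signs of some $W_i$. The output is then conjugated by the same string, and the corresponding outcomes are relabeled. Its entropy is unchanged. Averaging over all Pauli strings and using concavity gives

$$H(B_\lambda)\le H\big(\mathcal K_\lambda(\pi_{D^n}\otimes\tau_{C_J})\big)=n\log d+H(C_J)+h_\lambda(\pi_{D^n}\otimes\tau_{C_J}).$$

Purify each $\pi_{D_i}$ by a system $R_i$, and purify $\tau_{C_J}$ by $R$. By (11) and strong subadditivity, the last term is at most $\sum_{i\in J}H(Z_i|R_iR)$.

Measuring $W_i^T$ on $R_i$ reveals an eigenvalue $w_i$ of $W_i$. The product $w_iZ_i$ has the same joint state with $R$ as the outcome $Z^{\alpha_i}$. Thus $H(Z_i|R_iR)\le H(Z^{\alpha_i}|R)$. Averaging over the settings and applying Lemma 4, we obtain

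$$\mathbb E\,H(B_\lambda)\le n\log d+\mathbb E\,H(C_J)+\varepsilon n-\varepsilon\sum_i\big(\operatorname{Tr}[G\tau_{C_i}]-\beta(\varepsilon)\big).\tag{14}$$

*Step 3: the entropy of the codeword outputs.* Applying (11) and Lemma 3 to each codeword gives

$$\mathbb E\,H(B_\lambda|U)\ge\mathbb E\,H(D^nC_J|U)+\varepsilon n\big(1-\log(1+d^{-\theta})\big)-\theta H(D^n|U).\tag{15}$$

*Step 4: the control registers.* Since $\varepsilon\le1/2$, we can couple $J$ to a disjoint set $J'$ with the same distribution. Data processing then gives $\mathbb E\,I(U;C_J)\le\mathbb E\,I(U;C_{J^c})$. Weak monotonicity, applied to $C_J$ and $C_{J'}$ for each codeword, gives $\mathbb E\,H(D^n|C_JU)\ge0$. Therefore

$$\mathbb E\big[H(C_J)-H(D^nC_J|U)\big]=\mathbb E\big[I(U;C_J)-H(D^n|C_JU)\big]\le\mathbb E\,I(U;C_{J^c}).$$

Together with (12), (14), and (15), this yields

$$f\le n\log d+\theta H(D^n|U)-\varepsilon\sum_i\big(\operatorname{Tr}[G\tau_{C_i}]-\beta(\varepsilon)-\log(1+d^{-\theta})\big).\tag{16}$$

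*Step 5: choice of parameters.* Add $\theta$ times (13) to (16). The terms $H(D^n|U)$ cancel, leaving

$$f\le n\log d-\frac{\varepsilon}{1+\theta}\sum_i\Big(\operatorname{Tr}[G\tau_{C_i}]-\beta(\varepsilon)-2\theta\log|C|-\log(1+d^{-\theta})\Big).$$

Choose $\varepsilon$, then $\theta$, and then $d$, so that each of the three error terms is at most $\xi/3$. These choices do not depend on $n$ or on the ensemble. Inequality (10) follows with $\mu=\varepsilon/(1+\theta)$. ∎

### C. Zero-error codes for the partner

**Proposition 5.** *Suppose that two input states of $\mathcal M_{d,\varepsilon}^{\otimes n}$ have orthogonal outputs. Then their marginals $\sigma_0,\sigma_1$ on $C^n$ satisfy $\sigma_0\mathcal T^{\otimes n}\sigma_1=0$.*

**Proof.** Call the inputs $\tau_0,\tau_1$, and let $X=X_{\alpha_1}\otimes\dots\otimes X_{\alpha_n}$. By (9), $\tau_0(W\otimes X)\tau_1=0$ for every Pauli string $W$ on $D^n$. Hence

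$$0=\mathbb E_W\operatorname{Tr}[\tau_0(W\otimes X)\tau_1(W\otimes X)]=d^{-n}\operatorname{Tr}[\sigma_0X\sigma_1X]=d^{-n}\|\sqrt{\sigma_0}X\sqrt{\sigma_1}\|_2^2.$$

These operators $X$ span $\mathcal T^{\otimes n}$. ∎

## V. Classification of boosting channels

### A. Boosting a state

**Theorem 1.** *Let $\mathcal N$ be a finite-dimensional point-to-point channel.*

*(a) If $\mathcal G(\mathcal N)$ contains a rank-one POVM, then no number of uses of $\mathcal N$ changes $E^e$, $E^p$, $K^e$, or $K^p$ for any state.*

*(b) Otherwise there is a state $\rho$ such that*

$$E^e(\rho,\mathcal N)>K^\to(\rho).$$

*In particular, there is $\eta>0$ such that $F(\rho^{\otimes n},\mathcal N^{\otimes n})\ge F(\rho^{\otimes n})+n\eta$ for all $n$ and each of the four quantities $F$.*

**Proof.** Part (a) is Proposition 1.

For (b), use the construction with $\Pi=I$. By (8), the state $\pi_C$ lies outside the convex hull of the compact set $\{|c\rangle\langle c|:\varphi(c)=0\}$. There is therefore a Hermitian $G_0$ with $\operatorname{Tr}G_0>0$ and $\langle c|G_0|c\rangle<0$ whenever $\varphi(c)=0$. If the set is empty, take $G_0=I$.

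The function $\varphi$ has a positive minimum on the compact set of unit vectors with $\langle c|G_0|c\rangle\ge0$. Hence a small positive multiple $G$ of $G_0$ satisfies the hypothesis of Proposition 4. Apply that proposition with $\xi=\frac12\operatorname{Tr}[G\pi_C]>0$, and let $\rho=\rho_{d,\varepsilon}$.

Consider a POVM with outcomes $(U,X)$ on Alice's part of $\rho^{\otimes n}$. For each value of $X$, it prepares an input ensemble for $\mathcal M_{d,\varepsilon}^{\otimes n}$. Averaged over $X$, the input is maximally mixed. The right side of (10) is affine in $\tau$, so averaging (10) over $X$ and using (2) gives

$$K^\to(\rho)\le\log d-\mu\xi.$$

Proposition 3 gives $E^e(\rho,\mathcal N)\ge\log d$. The last assertion follows from (3) by running this protocol on each copy. ∎

### B. Boosting a channel

**Theorem 2.** *Let $\mathcal N$ be a finite-dimensional point-to-point channel.*

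*(a) If $\mathcal G(\mathcal N)$ is triangular, then tensoring with $\mathcal N$ does not change $Q_0^{(1)}$, $P_0^{(1)}$, $Q_0$, or $P_0$ for any channel.*

*(b) Otherwise there is a channel $\mathcal M$ such that*

$$Q_0^{(1)}(\mathcal N\otimes\mathcal M)>P(\mathcal M),$$

*so that all four quantities strictly increase. Moreover, for every $q\in\mathbb N$ there is a channel $\mathcal M'$ with $P_0^{(1)}(\mathcal M')=0$ and $Q_0^{(1)}(\mathcal N\otimes\mathcal M')\ge q$.*

**Proof.** Part (a) is Proposition 2.

For (b), choose $\Pi\neq0$ such that $\Pi\mathcal G(\mathcal N)\Pi$ contains no rank-one projection. Then $\gamma:=\min_c\varphi(c)$ is positive, by (8). Proposition 4 with $G=\gamma I$ and $\xi=\gamma/2$, together with (1), gives

$$P(\mathcal M_{d,\varepsilon})\le\log d-\mu\gamma/2.$$

Proposition 3 gives $Q_0^{(1)}(\mathcal N\otimes\mathcal M_{d,\varepsilon})\ge\log d$.

Now take $\mathcal M'=\mathcal M_{2^q,1/2}$, and suppose that one use of it carries a private bit. There are then two inputs with orthogonal outputs and equal environment states. Since $I_D\otimes\mathcal L(C)\subseteq\mathcal G(\mathcal M')$, the two inputs have the same marginal $\sigma$ on $C$. Proposition 5 gives $\sigma\mathcal T\sigma=0$. Every unit vector $c$ in the support of $\sigma$ then has $\varphi(c)=0$, which is a contradiction. Proposition 3 completes the proof. ∎

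**Remark 1.** The two criteria are different. On a qutrit, let $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ and

$$\mathcal G=\operatorname{span}\{I,\ |0\rangle\langle0|,\ |+\rangle\langle+|\}.$$

This is the graph of the instrument whose Kraus operators are the square roots of $\frac12|0\rangle\langle0|$, of $\frac12|+\rangle\langle+|$, and of the remaining effect. It is triangular, by Lemma 1 with the basis $|0\rangle,|1\rangle,|2\rangle$. However, the upper $2\times2$ blocks of its three generators are linearly independent. An element with a nonzero coefficient of $I$ therefore has rank at least two, so every rank-one element annihilates $|2\rangle$. This channel boosts a state, although it raises the zero-error quantum or private capacity of no channel.

## VI. Applications

### A. Erasure and other standard channels

**Corollary 1.** *None of the following channels boosts exact or probabilistic one-way distillation of entanglement or key from any state:*

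- *erasure channels with positive erasure probability;*
- *channels with a full-rank Choi operator;*
- *channels with a qubit input that are not perfectly correctable.*

**Proof.** In the first two cases the graph is $\mathcal L(A)$. In the third case it contains the identity and a nonscalar Hermitian operator, and hence the two spectral projections of that operator. Theorem 1(a) applies in each case. ∎

This answers the first question of [1] in the negative.

### B. Unbounded boosting by extendible channels

**Definition 2.** An operator space $\mathcal X\subseteq\mathcal L(A)$ is *transitive* if $\langle u|\mathcal X|v\rangle\ne0$ for all nonzero vectors $u,v$. It is *stably transitive* if $\mathcal X^{\otimes n}$ is transitive for every $n$.

Stable transitivity is the operator form of the strong unextendibility of subspaces introduced in [8].

**Proposition 6.** *Suppose that $\mathcal G(\mathcal N)^\perp$ is stably transitive. For every $q\in\mathbb N$ there are a state $\rho$ and a channel $\mathcal M$ such that*

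$$K^p(\rho^{\otimes n})=0\quad\forall n,\qquad E^e(\rho,\mathcal N)\ge q,\qquad Q_0^{(1)}(\mathcal N\otimes\mathcal M)\ge q,$$

*while no tensor power of $\mathcal M$ transmits even a classical bit without error.*

**Proof.** Take the partner channel and state with $\Pi=I$, $d=2^q$, and $\varepsilon=1/2$. The space $\mathcal T$ is the transpose of $\mathcal G(\mathcal N)^\perp$, so it is stably transitive. By Proposition 5, no two inputs of $\mathcal M^{\otimes n}$ have orthogonal outputs. A successful outcome of a key distillation protocol on $\rho^{\otimes n}$, followed by Alice's measurement of a nontrivial key, would prepare two such inputs. Hence $K^p(\rho^{\otimes n})=0$. The lower bounds follow from Proposition 3. ∎

Let $\mathcal N_k$ be the channel whose input is the symmetric subspace of $k$ qubits and whose output is the first qubit. For $k\ge2$ it is $k$-extendible, because the inclusion of the symmetric subspace is a permutation-invariant extension. In particular it is antidegradable, so $P(\mathcal N_k)=0$, and its geometric unextendible entanglement [1] is zero.

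**Theorem 3.** *For every $k\ge1$, the space $\mathcal G(\mathcal N_k)^\perp$ is stably transitive, so the conclusions of Proposition 6 hold for $\mathcal N_k$. For every $k\ge2$ there is also a channel $\mathcal M$ with*

$$Q_0^{(1)}(\mathcal N_k\otimes\mathcal M)>P(\mathcal N_k)+P(\mathcal M).\tag{17}$$

**Proof.** For $t\in\mathbb C$, define

$$|e_t\rangle:=(|0\rangle+t|1\rangle)^{\otimes k},\qquad\langle f_t|:=(-t\langle0|+\langle1|)^{\otimes k}.$$

The first tensor factors are orthogonal, so $\langle f_t|I\otimes Y|e_t\rangle=0$ for every operator $Y$ on the other qubits. Thus $|e_t\rangle\langle f_t|\in\mathcal G(\mathcal N_k)^\perp$.

Each of the two families spans the symmetric subspace. For nonzero $u,v\in A^{\otimes n}$, it follows that

$$\langle u|\Big(\bigotimes_{i=1}^n|e_{t_i}\rangle\langle f_{t_i}|\Big)|v\rangle$$

is a product of two nonzero polynomials in $t_1,\dots,t_n$. It is therefore nonzero at some point, which proves stable transitivity.

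The case $n=1$ shows that $\mathcal G(\mathcal N_k)$ contains no rank-one operator. The graph is thus not triangular, and (17) follows from Theorem 2(b). ∎

Theorem 3 answers the second question of [1] in the affirmative. Unbounded activation by the noiseless qubit channel $\mathcal N_1$ is due to Duan [7]. The polynomial argument resembles the construction of completely entangled subspaces in [20].

**Corollary 2.** *A channel $\mathcal N$ satisfies $Q_0(\mathcal N\otimes\mathcal M)=Q_0(\mathcal N)+Q_0(\mathcal M)$ for every channel $\mathcal M$ if and only if $\mathcal G(\mathcal N)$ is triangular.*

**Proof.** If the graph is triangular, Theorem 2(a) gives $Q_0(\mathcal N)=0$ and additivity. If it is not triangular and $Q_0(\mathcal N)=0$, Theorem 2(b) gives a violation.

If $Q_0(\mathcal N)>0$, some power $\mathcal N^{\otimes r}$ simulates $\mathcal N_1$ exactly. For every $q$, Theorem 3 then gives a channel $\mathcal M$ with $Q_0(\mathcal M)=0$ and $Q_0(\mathcal N\otimes\mathcal M)\ge q/r$. This violates additivity for large $q$. ∎

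### C. Random channels

**Theorem 4.** *Fix dimensions with $|B||E|\ge|A|$, and let $\mathcal N$ be defined by a Haar-random isometry $A\to BE$.*

*(a) If $|E|\ge|A|$, then almost surely $\mathcal G(\mathcal N)=\mathcal L(A)$, so Theorems 1(a) and 2(a) apply.*

*(b) If $|E|<|A|$, then almost surely $\mathcal G(\mathcal N)^\perp$ is stably transitive, so Proposition 6 applies.*

**Proof.** See Appendix C. ∎

## VII. Conclusion

### A. Summary

Whether a finite-dimensional point-to-point channel can assist error-free one-way distillation is decided by a single copy of its noncommutative graph. For states, the only obstruction is a rank-one POVM in the graph. For channels, the only obstruction is triangularity. When the obstruction is absent, one use of the channel with a suitable partner outperforms the partner's vanishing-error private rate. Unextendible entanglement does not govern this ability, since channels of arbitrarily high extendibility can produce an unbounded boost.

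### B. Future directions

Theorem 2 gives every non-triangular channel a strict asymptotic boost, and it gives activation from zero in the one-shot setting. We have proved activation of a partner whose asymptotic zero-error capacity vanishes only under stable transitivity, or when the channel itself has positive zero-error quantum capacity. We do not know whether every non-triangular channel has such a partner.

The gaps obtained from Proposition 4 are small, and we have not determined the largest boost that a given channel can provide. It also remains to classify the semicausal bipartite channels of [1], which may take an input from Bob and return an output to Alice.

## Appendix A: Proof of Lemma 3

We use a collision-entropy estimate in the spirit of entanglement sampling [21]. We first prove the claim with $H(D^n)_\sigma$ replaced by $\log r$, where $r=\operatorname{rank}\sigma_{D^n}$.

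For $L\subseteq J$, put $X_L:=\bigotimes_{i\in L}X_{\alpha_i}$ and $O_L:=\big(\bigotimes_{i\in L}W_i\big)\otimes X_L$. Then

$$\Lambda_z=2^{-|J|}\sum_{L\subseteq J}\Big(\prod_{i\in L}z_i\Big)O_L .$$

In the canonical purification, outcome $z$ leaves $R$ in the unnormalized state $(\sqrt\sigma\Lambda_z\sqrt\sigma)^T$. Relative entropy is at most the sandwiched Rényi divergence of order two [22]. Hence

$$H(Z_J|R)\ge-\log\sum_z\operatorname{Tr}[\sqrt\sigma\Lambda_z\sqrt\sigma\Lambda_z]=|J|-\log\sum_{L\subseteq J}g_L,\tag{A1}$$

where $g_L:=\operatorname{Tr}[\sqrt\sigma O_L\sqrt\sigma O_L]\in[0,1]$.

Let $Y_L:=\operatorname{Tr}_{D_L}\sqrt\sigma$. Averaging over the Pauli strings gives

$$\mathbb E_W\,g_L=d^{-|L|}\operatorname{Tr}[Y_LX_LY_LX_L]\le d^{-|L|}\|Y_L\|_2^2 .$$

Let $\mathcal E$ be the restriction of $\operatorname{Tr}_{D_L}$ to operators on the support of $\sigma_{D^n}$. This is a channel with input dimension $r$. The Kadison–Schwarz inequality gives, for every operator $Y$,

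$$\|\mathcal E^\dagger(Y)\|_2^2\le\operatorname{Tr}[\mathcal E(I)Y^\dagger Y]\le r\|Y\|_2^2.$$

Thus $\mathcal E$, and also $\mathcal E\otimes\operatorname{id}_{C_J}$, has norm at most $\sqrt r$ as a map between Hilbert–Schmidt spaces. It follows that $\|Y_L\|_2^2\le r$, and so

$$\mathbb E_W\,g_L\le\min\{1,rd^{-|L|}\}\le r^\theta d^{-\theta|L|}.$$

Summing over $L$ and applying Jensen's inequality to (A1), we find

$$\mathbb E_W\,h_\lambda(\sigma)\ge|J|\big(1-\log(1+d^{-\theta})\big)-\theta\log r.\tag{A2}$$

To replace rank by entropy, fix $\delta>0$. Let $\sigma_\ell$ be the normalized projection of $\sigma^{\otimes\ell}$ onto the $\delta$-typical subspace of $\sigma_{D^n}^{\otimes\ell}$. Its marginal on the data registers has rank at most $2^{\ell(H(D^n)_\sigma+\delta)}$, and $\|\sigma_\ell-\sigma^{\otimes\ell}\|_1\to0$ as $\ell\to\infty$.

Apply (A2) to $\sigma_\ell$, with $\ell|J|$ measured sites and independent Pauli strings. By (11), the quantity being averaged is a difference of two entropies. Fannes' inequality shows that replacing $\sigma_\ell$ by $\sigma^{\otimes\ell}$ changes it by $o(\ell)$, uniformly in the strings. For $\sigma^{\otimes\ell}$, the average equals $\ell\,\mathbb E_Wh_\lambda(\sigma)$. Divide by $\ell$, let $\ell\to\infty$, and then let $\delta\to0$. ∎

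## Appendix B: Proof of Lemma 4

The argument uses monogamy of entanglement, as do results on emergent classicality such as [23].

For a state $\sigma_{CF}$ with $F$ arbitrary, define $\iota(\sigma)$ as in Section IV B, with the measurement on $C$ and with $R$ purifying $CF$. Put

$$\Delta(\sigma):=\operatorname{Tr}[G\sigma_C]-\iota(\sigma).$$

Since $\iota\ge0$, we always have $\Delta(\sigma)\le\|G\|_\infty$.

Suppose first that $\sigma=\sum_jp_j|c_j\rangle\langle c_j|\otimes|f_j\rangle\langle f_j|$ is separable. Take the purification $\sum_j\sqrt{p_j}|c_j\rangle|f_j\rangle|j\rangle_R$ and measure $j$. Data processing gives

$$\iota(\sigma)\ge\sum_jp_j\varphi(c_j)\ge\operatorname{Tr}[G\sigma_C].$$

Hence $\Delta\le0$ on separable states.

As in (11), we have $H(Z^\alpha|R)=H(Z^\alpha C|F)-H(C|F)$, where the first entropy on the right is evaluated after the measurement and the second before it. By [17], $\Delta$ therefore has a modulus of continuity that is independent of $F$. Combining this with (4), we obtain a nondecreasing nonnegative function $b$, with $b(\delta)\to0$ as $\delta\to0$, such that

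$$\Delta(\sigma_{CF})\le b\big(I(C;F|T)_\sigma\big)\tag{B1}$$

for every extension $\sigma_{CFT}$. The function $b$ depends only on $G$ and the $X_\alpha$.

Now fix $i$, and recall that $\varepsilon=1/m$. Assign each index other than $i$, independently and uniformly, to one of $m$ sets $L_1,\dots,L_m$. Each $L_j$ has the distribution of $J\setminus\{i\}$ conditioned on $i\in J$. By the chain rule,

$$\sum_{j=1}^mI(C_i;C_{L_j}|C_{L_1}\cdots C_{L_{j-1}})_\tau\le2\log|C|.$$

For some $j$, the $j$th term thus has expectation at most $2\varepsilon\log|C|$. By Markov's inequality, it exceeds $2\sqrt\varepsilon\log|C|$ with probability at most $\sqrt\varepsilon$. Applying (B1) with $F=C_{L_j}$ gives

$$\mathbb E\,\Delta(\tau_{C_iC_{L_j}})\le b\big(2\sqrt\varepsilon\log|C|\big)+\sqrt\varepsilon\,\|G\|_\infty=:\beta(\varepsilon).$$

This is the stated inequality. ∎

## Appendix C: Proof of Theorem 4

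We adapt the genericity argument of [8] to channels of fixed Kraus rank.

A Haar-random isometry can be written as $N(N^\dagger N)^{-1/2}$, where $N=\sum_{j=1}^{|E|}N_j\otimes|j\rangle$ has independent complex Gaussian entries. Its graph is $g\operatorname{span}\{N_i^\dagger N_j\}g$, with $g=(N^\dagger N)^{-1/2}$ invertible. Both properties in the theorem are invariant under this congruence. It therefore suffices to consider $\operatorname{span}\{N_i^\dagger N_j\}$.

For two independent tuples of matrices $L_i:B\to A$ and $N_j:A\to B$, define

$$\mathcal G(L,N):=\operatorname{span}\{L_iN_j:1\le i,j\le|E|\}.$$

A nonzero polynomial in $(L,N)$ remains a nonzero polynomial in the real and imaginary parts of $N$ after the substitution $L_i=N_i^\dagger$. Consequently, a property that holds on a nonempty Zariski-open set of pairs $(L,N)$ holds almost surely after this substitution.

*(a)* The condition $\mathcal G(L,N)=\mathcal L(A)$ is Zariski open. When $|E|\ge|A|$, it is satisfied by taking $L_i=|i\rangle\langle0|$ and $N_j=|0\rangle\langle j|$ for $i,j\le|A|$, with the remaining matrices equal to zero.

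*(b)* Fix $n$. Let $\Omega$ be the Zariski-open set on which the $|E|^2$ products $L_iN_j$ are linearly independent. The space $(\mathcal G(L,N)^\perp)^{\otimes n}$ is transitive if and only if its annihilator

$$\mathcal W(L,N):=\sum_{i=1}^n\mathcal L(A)^{\otimes(i-1)}\otimes\mathcal G(L,N)\otimes\mathcal L(A)^{\otimes(n-i)}$$

contains no rank-one operator.

On $\Omega$, the space $\mathcal W(L,N)$ has constant dimension and is spanned by operators with polynomial entries. Membership of a rank-one operator is therefore expressed by the vanishing of minors. This defines a closed subset of the product of $\Omega$ with the projective variety of rank-one operators. Projective varieties are complete, so the image of this subset in $\Omega$ is Zariski closed. The pairs in $\Omega$ for which transitivity holds thus form a Zariski-open set.

It remains to show that this set is nonempty. The assumptions $|E|<|A|\le|B||E|$ imply $|B|\ge2$. Put $k=|A|-1$, and regard $\mathcal N_k$ as a channel from $A$ into $B$. Its environment is the symmetric subspace of $k-1$ qubits, so it has $k\geq|E|$ Kraus operators.

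Their $k^2$ products are linearly independent. Indeed, suppose that an operator $Y$ on the environment satisfies $V^\dagger(I\otimes Y)V=0$. Then

$$\langle x|y\rangle\,\langle x^{\otimes(k-1)}|Y|y^{\otimes(k-1)}\rangle=0$$

for all $x,y\in\mathbb C^2$. By continuity the second factor vanishes identically, and so $Y=0$.

Take any $|E|$ of these Kraus operators as the $N_j$, and set $L_i=N_i^\dagger$. This pair lies in $\Omega$. Moreover, $\mathcal G(L,N)^\perp$ contains $\mathcal G(\mathcal N_k)^\perp$, which is stably transitive by Theorem 3. The open set is therefore nonempty, and the $n$th tensor power is transitive almost surely. A countable intersection over $n$ completes the proof. ∎
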